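\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Online Path Selection with Queueing Costs: A Lower Bound for Every Network, Matched on Single-Source and Uniform-Capacity Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Consider a network in which divisible requests for paths arrive online and every link incurs the cost of an $M/M/1$ queue. Cao, Yu, Tan and Tsang analyzed this problem through a single-link differential equation. We ask for the best competitive ratio of a \emph{given} network, and prove an explicit lower bound $\cV$ that applies to all networks and to randomized algorithms. On every single-source tree, with arbitrary capacities and path length bounds, the optimal ratio lies between $\cV$ and $(1+\sqrt{1+\cV})^2$. Our other main results assume that values can be as low as the marginal cost of an empty path. Take any uniform-capacity tree (undirected, bidirectional, or directed away from a root) that admits all paths with lengths in $[m,M]$. Its optimal ratio is $\Theta(1+\cV)$, and this order is given by an integral of effective resistances. On general networks the ratio is $O(1+\cV\exp(\cV))$, and we construct outerplanar networks on which it is $\Omega(\exp(\cV))$. In particular, the optimal ratio depends on path length and topology even when $m=1$, so the single-link equation does not determine it.
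\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{dmitting} traffic to a communication network has two drawbacks. It uses capacity that a more valuable user may need later, and it lengthens the queues along its path. An operator who does not know the future has to weigh both against the value of the current request. The competitive ratio measures how much welfare this ignorance costs.

Cao, Yu, Tan and Tsang~\cite{cao} studied three influences on this ratio: the bounds $m$ and $M$ on the path length, the topology, and the queueing cost. They treated the first two without costs. For the third they set $m=1$, with the aim of removing the dependence on topology. They arrived at a boundary value problem for one link, proposed it as a necessary and sufficient condition for competitiveness, and solved it numerically.

The three influences interact, however. A long path can carry a high value, but it also passes through many queues. If the paths through a link stay together, as on a line, their own queueing cost limits how much traffic is worth sending through that link. If they spread out, as in a binary tree, the cost is diluted, and the link must hold capacity in reserve for them. This leads to the question, \textit{what is the best competitive ratio of a given network with queueing costs, and which property of the network determines it?}

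\subsection{Related Work}

\textbf{Online Allocation with Convex Costs.}
Blum et al.~\cite{blum} studied posted prices under production costs. Huang and Kim~\cite{huang} characterized the optimal ratio for a given cost function by a differential equation; for quadratic costs the ratio is $4$. Tan et al.~\cite{tan} added capacity limits and bounded values, and Sang, Sun and Tan~\cite{sang} describe optimal designs through a dynamical system. These characterizations, like that of~\cite{cao}, are in terms of the cost function and the range of values. We know of no earlier result with costs that gives the optimal ratio as a function of the network. Section~\ref{sec:ppm} uses the primal-dual method of~\cite{huang,tan}.

\textbf{Admission Control without Costs.}
The exponential tolls used below come from~\cite{aap,bn}. A randomized ratio logarithmic in the diameter is known for trees~\cite{aglr}. For uniform lines with value densities in $[1,\bar p]$, Sun et al.~\cite{sun} obtained a ratio logarithmic in $M\bar p/m$. Ekbatani et al.~\cite{ekbatani} charge an interval only at selected inspection times. Our algorithm for trees also levies tolls only at selected links, which are chosen according to resistance.

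\textbf{One-Way Trading.}
Our lower bound applies the increasing-price instances of one-way trading~\cite{elyaniv} to all paths through a link. Our single-source algorithm is a network version of CR-Pursuit by Lin et al.~\cite{lin}, which tracks the offline optimum for one inventory and also exploits its diminishing increments. The submodularity that we need is a substitutes property of the kind studied in~\cite{gale}; we include a proof.

\textbf{Electrical Networks.}
The resistance of a family of paths is Duffin's extremal length~\cite{duffin}. The energy estimate in Theorem~\ref{thm:source} is modeled on capacitary inequalities~\cite{mazya}, and the integral $\cW$ below resembles Wiener's test in potential theory.

\subsection{Contributions and Paper Organization}

Let $\alpha^*$ be the optimal competitive ratio of a given network with divisible requests. We define a quantity $\cV$ from offline optima and prove that $\alpha^*\ge\cV$ (Theorem~\ref{thm:lower}). We then determine how tight this bound is.

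First, $\alpha^*\le(1+\sqrt{1+\cV})^2$ on every single-source tree, for any capacities, path length bounds and value range (Theorem~\ref{thm:source}). The lower bound thus has the correct leading constant.

Second, suppose that values can be as low as the marginal cost of an empty path. Then $\alpha^*=\Theta(1+\cV)=\Theta(1+\cW)$ on every uniform-capacity tree that admits all paths with lengths in $[m,M]$ and is undirected, bidirectional, or directed away from a root (Theorem~\ref{thm:tree}). Here $\cW$ is an explicit integral of effective resistances. For example, let $C$ be the capacity and $\bar p$ the largest value density, and let $\delta=C\bar p-1\in(0,1]$. A long line then has ratio $\Theta(1+\delta\ln(M/m))$, whereas a full binary tree of depth $M$ has ratio $\ln(1+\delta M)+O(1)$ for every $m$.

Third, under the same condition on values, $\alpha^*\le4+12\cV\exp(\cV)$ on every network. The exponential is necessary already on outerplanar networks (Theorem~\ref{thm:fan}).

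Section~\ref{sec:system} gives the model and proves the general bounds and the results for trees. Section~\ref{sec:examples} evaluates them on specific networks, shows that the sufficiency theorem of~\cite{cao} cannot hold for long paths, and gives the outerplanar construction. Section~\ref{sec:concl} concludes.

\section{System Description and Results}\label{sec:system}

A finite network has links $e$ with capacities $C_e$ and a known set $\cP$ of admissible simple paths. Path length bounds and arrival patterns are expressed through $\cP$. A link with utilization $\rho$ costs $f(\rho)=\rho/(1-\rho)$ if $\rho<1$, and $\infty$ otherwise. Welfare is the value served minus the total cost.

(\textbf{Arrival Instance})
Request $i$ has a rate $r_i$, a value $v_i$ and a set of possible paths $\mathbb P_i\subseteq\cP$. In a tree this set is a single path $P_i$. Decisions are made on arrival and are final.

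\begin{assumption}[Divisible Requests]\label{as:div}
Any total rate up to $r_i$ may be routed on $\mathbb P_i$, and it earns $v_i/r_i$ per unit.
\end{assumption}

This models a request as a group of infinitesimal agents, as in~\cite[Theorem~5]{cao}. Our lower bounds also hold for indivisible requests of rate at most any fixed $\epsilon>0$, since the requests in the proofs can be cut into arbitrarily small pieces. Our upper bounds use divisibility.

\begin{assumption}[Bounded Value Density]\label{as:dens}
For every $P\in\mathbb P_i$, we have $v_i/(r_i|P|)\in[\underline p,\bar p]$.
\end{assumption}

Assumptions~\ref{as:div} and~\ref{as:dens} hold throughout. The next one is used only where it is named.

\begin{assumption}[Low Values Are Possible]\label{as:low}
For every link, $\underline p\le1/C_e$.
\end{assumption}

The paper~\cite{cao} sets $\underline p=1$, which satisfies Assumption~\ref{as:low} when capacities are at most $1$. Its necessity proof for the problem with costs lets densities rise from $0$, which satisfies it for all capacities.

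An algorithm is $\alpha$-competitive if $\OPT(I)\le\alpha\,\mathbb E[\ALG(I)]$ for every instance $I$. We write $\alpha^*$ for the infimum of such $\alpha$ over randomized online algorithms. The algorithms in this paper are deterministic.

(\textbf{Margins})
Write $f(\rho)=\rho+g(\rho)$, where $g(\rho)=\rho^2/(1-\rho)\ge\rho^2$ for $\rho<1$. We absorb the linear part into the values. The \emph{margin} of request $i$ on $P$, and the largest possible margin on $P$, are
\[
w_{i,P}=\frac{v_i}{r_i}-\sum_{e\in P}\frac1{C_e},\qquad W_P=\bar p|P|-\sum_{e\in P}\frac1{C_e}.
\]
Welfare equals the total margin of the routed flow minus $\sum_e g(\rho_e)$. Flow with nonpositive margin never helps and is ignored, and we suppose that some $W_P$ is positive. Under Assumption~\ref{as:low}, every margin in $(0,W_P]$ can occur on $P$. For $\lambda\ge0$ put
\[
g^*(\lambda)=\max_{\rho\ge0}\{\lambda\rho-g(\rho)\}=(\sqrt{1+\lambda}-1)^2,\qquad
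h(\lambda)=2\ln\frac{1+\sqrt{1+\lambda}}2 .
\]
Then $h(\lambda)=\ln(1+\lambda)+O(1)$ and $h'(\lambda)=(g^*)'(\lambda)/\lambda$. Direct calculation and integration by parts give, for $K>0$,
\begin{equation}\label{eq:h}
\frac{g^*(K)}{K^2}=\frac{\exp(-h(K))}4,\qquad
\int_0^\infty g^*(\min\{\lambda,K\})\frac{d\lambda}{\lambda^2}=h(K).
\end{equation}

Let $V_e(u)$ be the optimal welfare when the available requests are, in unlimited supply, all allowed single-path requests through $e$ with margin at most $u$. Our lower bound is
\[
\cV=\max_e\frac1{C_e}\int_0^\infty V_e(u)\frac{du}{u^2}.
\]

(\textbf{Resistances})
A flow $y$ assigns nonnegative rates to paths. It has size $|y|$, load $y(e)$ on link $e$, and \emph{energy} $\cE(y)=\sum_e(y(e)/C_e)^2$. The \emph{effective resistance} $R(\cF)$ of a family of paths is the least energy of a flow of size $1$ on $\cF$, with $R(\emptyset)=\infty$. Define
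\[
R_e(w)=R(\{P\in\cP:e\in P,\ W_P\ge w\}),\qquad D_e(w)=\frac{w}{C_eR_e(w)},
\]
\[
S=\max_e\int_0^\infty D_e(w)\frac{dw}w,\qquad
\cW=\max_e\int_0^\infty\min\{1,D_e(w)\}\frac{dw}w .
\]
Thus $D_e(w)$ is the utilization of $e$ at which traffic of margin $w$ would break even if $g$ were quadratic. The function $R_e$ is nondecreasing. When all capacities equal $C$, we measure rates in units of $C$. Then every capacity is $1$, $R_e\ge1$, and $W_P=\delta|P|$ with $\delta=C\bar p-1$.

Each of our algorithms routes $\zeta/\gamma$, for a flow $\zeta$ built online and a constant $\gamma\ge1$. We write $z_e=\zeta(e)/C_e$. If $z_e\le Z<\gamma$ for all $e$, then
\begin{equation}\label{eq:cost}
\sum_e g(z_e/\gamma)=\sum_e\frac{z_e^2}{\gamma(\gamma-z_e)}\le\frac{\cE(\zeta)}{\gamma(\gamma-Z)}.
\end{equation}

\subsection{Posted-Price Mechanism}\label{sec:ppm}

We begin with a guarantee for every network. Take the mechanism \textsf{PPM-PS}$_\phi$ of~\cite{cao} with the explicit link prices
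\[
\phi_e(\rho)=\frac{(2\exp(\gamma\rho/2)-1)^2}{C_e}.
\]
An agent who raises the utilization of $e$ from $\rho$ to $\rho'$ pays $C_e\int_\rho^{\rho'}\phi_e$ for that link. She buys a flow that maximizes her utility. Let $\Delta=\max\{C_eW_P:e\in P\in\cP\}$.

\begin{theorem}\label{thm:ppm}
Let $Z=\min\{3S,h(\Delta)\}$ and $\gamma=Z+2$. The mechanism is $(Z+4)$-competitive on every network.
\end{theorem}

The topology enters through the following lemma, which is used again for trees.

\begin{lemma}\label{lem:energy}
Suppose that, just after each request $i$, every path $P$ on which it received flow satisfies $2\sum_{e\in P}z_e/C_e\le w_{i,P}$. Then every part of $\zeta$ has energy at most its total margin. In particular, a part carried on a family $\cF$ with margins at most $w$ has size at most $w/R(\cF)$.
\end{lemma}

\begin{proof}
Build the part $y$ request by request. By convexity, each increase of $\cE(y)$ is at most the inner product of the added flow with the gradient of $\cE$ at the new $y$. Since $y\le\zeta$, the $P$-coordinate of this gradient is at most $2\sum_{e\in P}z_e/C_e\le w_{i,P}$. The last claim follows from $|y|^2R(\cF)\le\cE(y)\le w|y|$.
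\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppm}]
Let $\zeta$ be $\gamma$ times the routed flow. Link $e$ has price $(1+\psi(z_e))/C_e$, where $\psi(z)=4\exp(z)-4\exp(z/2)$ is the inverse of $h$. We have $\psi(z)\ge2z$ and
\[
\Psi(z):=\int_0^z\psi=4(\exp(z/2)-1)^2=g^*(\psi(z)),\qquad \Psi(z)\ge z^2\exp(z/2),
\]
where the inequality is $\sinh(z/4)\ge z/4$. The optimality conditions for agent $i$ give a multiplier $\sigma_i\ge0$, positive only if she is fully served, such that after her purchase
\begin{equation}\label{eq:kkt}
w_{i,P}\le\sigma_i+\sum_{e\in P}\psi(z_e)/C_e\qquad(P\in\mathbb P_i),
\end{equation}
with equality on the paths she uses.

The equality gives $\psi(z_e)\le\Delta$, so $z_e\le h(\Delta)$. It also shows that Lemma~\ref{lem:energy} applies. Hence the part of $\zeta(e)$ with margins in $[w,2w)$ is at most $2w/R_e(w)$. Integrating against $dw/w$ gives $z_e\ln2\le2S$. Therefore $z_e\le Z$, and no link is saturated.

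Prices only rise, so~\eqref{eq:kkt} also holds for the final loads. By the definition of $g^*$, this gives $\OPT\le\sum_i\sigma_ir_i+\sum_e\Psi(z_e)$. By the equality case and the monotonicity of $\psi$, the routed flow has total margin at least $\sum_i\sigma_ir_i+\sum_e\Psi(z_e)/\gamma$. The function $(\gamma-z)\exp(z/2)$ increases on $[0,\gamma-2]$, so it is at least $\gamma$ there, and $g(z_e/\gamma)\le\Psi(z_e)/\gamma^2$. The ratio is therefore at most $\gamma^2/(\gamma-1)\le Z+4$.
\end{proof}

\subsection{Main Results I: Topology-Dependent Lower Bounds}

\begin{theorem}\label{thm:lower}
On every network, $\alpha^*\ge\cV$. Under Assumption~\ref{as:low}, we also have $\cV\ge h(K)$ for $K=\sup_{e,w}D_e(w)$, and $S\le4\cV\exp(\cV)$. Hence, under Assumption~\ref{as:low},
\[
\cV\le\alpha^*\le4+3S\le4+12\cV\exp(\cV).
\]
\end{theorem}

\begin{proof}
Fix $e$. For each admissible path through $e$, take a finite grid of its allowed positive margins, and create a request of rate $C_e$ for each grid point. Present the requests in order of increasing margin $w_i$. Let $\hat V(u)$ be the optimum of the prefix with margins at most $u$, and let $a_i$ be the expected rate that an $\alpha$-competitive algorithm gives to request $i$. Every prefix is an instance, so $\sum_{i:w_i\le u}w_ia_i\ge\hat V(u)/\alpha$. Integrating against $du/u^2$ gives
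\[
C_e\ge\sum_i a_i\ge\frac1\alpha\int_0^\infty\hat V(u)\frac{du}{u^2}.
\]
Take nested grids with mesh tending to zero that contain the positive endpoints of the allowed ranges. Then $\hat V$ increases to $V_e$, and monotone convergence gives $\alpha\ge\cV$.

Now let Assumption~\ref{as:low} hold. Let $y\neq0$ be a flow on paths through $e$ with $W_P\ge w$, such that no utilization exceeds $1$. For $\rho\le1$ and $t<1$ we have $g(t\rho)\le\rho^2g(t)$. Routing $ty$ at margin $\min\{u,w\}$ and optimizing over $t$ therefore gives
\begin{equation}\label{eq:test}
V_e(u)\ge\cE(y)\,g^*\!\left(\frac{\min\{u,w\}\,|y|}{\cE(y)}\right).
\end{equation}

Suppose $R=R_e(w)$ is finite, and let $\mu$ be a unit flow attaining it. By optimality, $\sum_{e'\in P}\mu(e')/C_{e'}^2$ is the same for all paths $P$ used by $\mu$. Averaging shows that it equals $R$. So the part of $\mu$ that crosses a used link $e'$ has energy at most $\mu(e')R$, and $R_{e'}(w)\le R/\mu(e')$. Consequently, the flow $y=w\mu/(KR)$ has utilization at most $D_{e'}(w)/K\le1$ on every link $e'$. By~\eqref{eq:test},
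\begin{equation}\label{eq:K}
\frac{V_e(u)}{C_e}\ge\frac{wD_e(w)}{K^2}\,g^*\!\left(\frac{K\min\{u,w\}}w\right).
\end{equation}
Integrating~\eqref{eq:K} against $du/u^2$ and using~\eqref{eq:h} gives $\cV\ge h(K)D_e(w)/K$. Taking the supremum over $e$ and $w$ yields $\cV\ge h(K)$. If we instead put $u=w$ in~\eqref{eq:K} and integrate against $dw/w^2$, we get
\[
\cV\ge S\,\frac{g^*(K)}{K^2}=\frac S4\exp(-h(K))\ge\frac S4\exp(-\cV).
\]
The last claim follows from Theorem~\ref{thm:ppm}.
\end{proof}

\begin{corollary}\label{cor:W}
For uniform capacities and under Assumption~\ref{as:low}, $\cW/6\le\cV\le2\cW$.
\end{corollary}

\begin{proof}
With unit capacities, the flow $\mu$ above has no utilization above $1$. Put $D=D_e(w)$. Then~\eqref{eq:test} with $y=\mu$ gives
\[
\frac{V_e(w)}w\ge\frac{D}{(1+\sqrt{1+D})^2}\ge\frac{\min\{1,D\}}6,
\]
which proves the first inequality.

For the second, fix $u$ and divide the paths through $e$ into groups $j\ge1$. Group $j$ has $\min\{u,W_P\}\in(w,2w]$ for $w=2^{-j}u$. Since $g$ is superadditive, $V_e(u)$ is at most the sum of the optima of the groups. The optimum of group $j$ is at most
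\[
\max_{0\le a\le1}\{2wa-a^2R_e(w)\}\le2w\min\{1,D_e(w)\}.
\]
Its integral against $du/u^2$ is at most $2^{1-j}\cW$. Summing over $j$ finishes the proof.
\end{proof}

\begin{remark}
Under Assumption~\ref{as:low}, a family of networks has bounded optimal ratio if and only if $S$ is bounded on it. In that case the link prices of Theorem~\ref{thm:ppm} already achieve a bounded ratio.
\end{remark}

\subsection{Main Results II: Tightness in Tree Networks}

\subsubsection{Single Source}

The next theorem includes the Start from Root (\textsf{SR}) requests of~\cite{cao}, with either of the capacity profiles considered there. It does not need Assumption~\ref{as:low}.

\begin{theorem}\label{thm:source}
Let the network be a tree with arbitrary capacities, and let $\cP$ be any set of paths that start at its root. Then
\[
\cV\le\alpha^*\le\bigl(1+\sqrt{1+\cV}\bigr)^2 .
\]
\end{theorem}

\begin{proof}
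The lower bound is Theorem~\ref{thm:lower}. Let request $i$ have margin $w_i>0$ and destination $t_i$, and let $F(A)$ be the optimal welfare for a set $A$ of requests. We first show that $F$ is submodular. Dualize the constraints that the load on $e$ is at most $C_e\rho_e$, which can be satisfied strictly. This gives
\[
F(A)=\min_\pi\Bigl\{\sum_{i\in A}r_i\,(w_i-\pi(t_i))^+
+\sum_{e=(a,b)}g^*\bigl(C_e(\pi(b)-\pi(a))\bigr)\Bigr\},
\]
where links are oriented away from the root, and $\pi$ vanishes at the root and is nondecreasing along links. Let $\pi$ and $\pi'$ be optimal for $A$ and $A'$. Use $\max\{\pi,\pi'\}$ for $A\cup A'$ and $\min\{\pi,\pi'\}$ for $A\cap A'$. The total contribution of each request does not increase. On each link, the two new increments lie between the two old ones and have the same sum, so by convexity the link terms do not increase either. Thus $F(A\cup A')+F(A\cap A')\le F(A)+F(A')$.

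When request $i$ arrives, the algorithm computes
\[
\nu_i=F(\{1,\dots,i\})-F(\{1,\dots,i-1\})\in[0,w_ir_i],\qquad \zeta_i=\nu_i/w_i,
\]
and routes $\zeta_i/\gamma$. The total margin of $\zeta$ is $\sum_i\nu_i=\OPT$. By submodularity,
\begin{equation}\label{eq:sub}
\nu(A):=\sum_{i\in A}\nu_i\le F(A)\qquad\text{for every }A.
\end{equation}

\emph{Load.} For every link $e$, \eqref{eq:sub} gives
\[
\zeta(e)=\int_0^\infty\nu(\{i:e\in P_i,\ w_i\le u\})\frac{du}{u^2}
\le\int_0^\infty V_e(u)\frac{du}{u^2}\le C_e\cV .
\]

\emph{Energy.} Using the final loads, put $q_i=\sum_{e\in P_i}z_e/C_e$ and $A_t=\{i:w_i\le q_i/t\}$. A flow of requests in $A_t$ with utilizations $\rho_e$ has welfare at most $\sum_e(z_e\rho_e/t-\rho_e^2)$. Hence $F(A_t)\le\cE(\zeta)/(4t^2)$, and by~\eqref{eq:sub},
\[
\cE(\zeta)=\sum_i\nu_i\frac{q_i}{w_i}=\int_0^\infty\nu(A_t)\,dt
\le\int_0^\infty\min\Bigl\{\OPT,\frac{\cE(\zeta)}{4t^2}\Bigr\}dt
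=\sqrt{\cE(\zeta)\,\OPT}.
\]
Thus $\cE(\zeta)\le\OPT$.

Put $\beta=\sqrt{1+\cV}$ and $\gamma=\beta^2+\beta$, so that $\gamma-\cV=1+\beta$. By~\eqref{eq:cost},
\[
\ALG\ge\frac{\OPT}\gamma\Bigl(1-\frac1{1+\beta}\Bigr)=\frac{\OPT}{(1+\beta)^2}.\qedhere
\]
\end{proof}

\subsubsection{Arbitrary Sources}

With many sources, the offline optimum need not be submodular, and one path can block many disjoint ones. The lower bound uses only requests through a single link. Nevertheless, it still has the right order.

\begin{theorem}\label{thm:tree}
Let the network be a tree with uniform capacities that is undirected, bidirectional, or directed away from a root. Let $\cP$ consist of all paths with $m\le|P|\le M$, and let Assumption~\ref{as:low} hold. Then, with absolute constants,
\[
\alpha^*=\Theta(1+\cV)=\Theta(1+\cW).
\]
\end{theorem}

We normalize the capacities to $1$. By Lemma~\ref{lem:energy}, linear prices control the load on any family of high resistance. The remaining paths will pay tolls at gates, where a \emph{gate} is a set of paths that have a link in common. The key step is to show that each path needs only a few gates.

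\begin{lemma}\label{lem:gates}
In a tree as in Theorem~\ref{thm:tree}, let $\cF$ be the set of all paths with between $\ell\ge1$ and $M$ links, and let $\cF_e$ be the set of those through $e$. Let $0<R_0\le R_1$ and $\kappa=R_1/R_0$. There is a collection of gates such that:
\begin{enumerate}
\item[(a)] every path of $\cF$ belongs to at most $40\kappa$ gates;
\item[(b)] if $R(\cF_e)\ge R_0$, then $\cF_e$ is covered by at most three gates together with at most two families of resistance at least $R_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bidirectional case reduces to the undirected one. Indeed, the paths through a fixed directed link cross each edge in only one direction, so their resistances are unchanged when directions are forgotten. It then suffices to split each undirected gate according to the direction in which its common edge is crossed.

In the other two cases, root the tree, at its source if it is directed. The \emph{apex} of a path or of a connected set is its node of least depth.

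\emph{Step 1: Cutting the tree into small pieces.}
Let $s=\lceil R_0/8\rceil$. A \emph{cut link} is a link whose lower end has depth divisible by $s$. Removing the cut links leaves pieces of diameter at most $2(s-1)<R_0/4$.

For each cut link $c$, form a gate from the paths through $c$ whose apex is less than $R_1$ levels above the lower end of $c$. A path belongs to at most $2(R_1/s+1)\le18\kappa$ of these gates. All other paths through $c$ contain the $\lceil R_1\rceil$ links directly above that lower end, so they form a family of resistance at least $R_1$. This proves (b) for cut links.

Let $e$ lie in a piece $B$. A path through $e$ whose apex is outside $B$ uses the cut link above $B$. Such paths are therefore covered by one gate and one family. It remains to treat the set $\cF^B$ of paths in $\cF$ whose apex is in $B$. Each path belongs to exactly one such set.

\emph{Step 2: Marking nodes.}
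Call a connected set $Q$ of nodes of $B$ \emph{rich} if the family
\[
\cF[Q]=\{P\in\cF^B:\text{all nodes of $P$ in $B$ belong to $Q$}\}
\]
has resistance less than $R_1$. If no set is rich, then $R(\cF^B)\ge R_1$, and this piece needs no more gates. Otherwise, choose a rich set with deepest apex, mark that apex, discard all rich sets that contain it, and repeat. A remaining rich set that meets the chosen one must contain the chosen apex. We thus obtain disjoint rich sets $Q_1,\dots,Q_n$, with one mark each, and every rich set contains a mark.

Call a link of $B$ \emph{lopsided} if one of its two sides has at most $k=\lceil4\kappa\rceil$ marks. We claim that every link $e$ of $B$ with $R(\cF_e)\ge R_0$ is lopsided.

Suppose $e$ is not lopsided. At most one $Q_j$ contains both ends of $e$, so each side of $e$ wholly contains $k$ of the sets $Q_j$. On each side, choose one of these $k$ sets uniformly, and draw a path $P$ from a least-energy unit flow on $\cF[Q_j]$. Walk from $e$ to the nearest node of $P$, which lies in $B$, and continue along the longer part of $P$. The two walks and $e$ form a path with more than $\ell$ links. In the directed case use only the lower side; there the walk reaches the apex of $P$ and follows all of $P$. In either case, shorten the result to a subpath with $\ell$ links that contains $e$.

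This random path defines a unit flow on $\cF_e$. Its loads are at most $1$, so the links of $B$ contribute energy at most the expected number of them that are used. This is less than $R_0/4$. Paths from different families $\cF[Q_j]$ are disjoint, because a path that meets $B$ contains the node of $B$ nearest to each of its nodes. The links outside $B$ therefore contribute at most $2k\cdot R_1/k^2\le R_0/2$. Hence $R(\cF_e)<R_0$, which proves the claim.

\emph{Step 3: Placing gates in a piece.}
Let $H$ be the smallest subtree containing the marks. Its leaves are marked. A \emph{junction} is a node of $H$ that is marked or has degree at least three in $H$. The junctions divide $H$ into paths, which we call \emph{segments}. A link of $B$ is a \emph{portal} if it has exactly one end in $H$, or if it is a lopsided end link of a segment. For each portal, form a gate from the paths of $\cF^B$ through it.

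A path has at most two portals of the first kind. To count the second kind, follow the path within $H$, and record for each link the number of marks on the side we come from. This number is constant along a segment and strictly increases at every junction. Only $2k$ values are possible for lopsided links of $H$, so there are at most $4k$ such portals on the path. Since $4k+2\le22\kappa$, part (a) follows.

For (b), let $e$ be lopsided. If $e$ is a portal, its own gate suffices, so suppose it is not. If $e$ is outside $H$, let $Q$ be the component containing $e$ after the nodes of $H$ are deleted from $B$. It is joined to $H$ by one portal. If $e$ is in $H$, all links of its segment split the marks in the same way, so both end links are portals. Let $Q$ be the component containing $e$ after these two links are deleted from $B$. In both cases $Q$ has no mark, so $R(\cF[Q])\ge R_1$. A path of $\cF^B$ through $e$ either belongs to $\cF[Q]$ or uses one of the at most two portals that bound $Q$. Together with Step~1, this proves (b).
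\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Theorem~\ref{thm:lower}, Corollary~\ref{cor:W} and $\alpha^*\ge1$, it suffices to give an $O(1+\cW)$-competitive algorithm.

\emph{Grouping the margins.}
For $j\ge0$, class $j$ consists of the margins in $[2^j,2^{j+1})$. Fix a link $e$ and put $d_j=D_e(2^j)$. Since $R_e$ is nondecreasing and at least $1$, we have $d_j\le2^j$, and $D_e(w)\ge2^{-j}wd_j$ for $w\le2^j$. Integrating over the intervals $[2^{j-1},2^j]$ gives
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}\min\{1,d_j\}\le2\cW .
\end{equation}
Call class $j$ \emph{hot} for $e$ if $d_j>1$. There are at most $2\cW$ hot classes.

A \emph{block} is a set $J=\{a,\dots,a+L-1\}$ of classes, where $L$ is a power of two and $a\ge0$ is a multiple of $L$. It is \emph{tame} for $e$ if $d_a\le2^L$, that is, if $R_e(2^a)\ge2^{a-L}$. Every block with $a=0$ is tame. For each hot class, choose the smallest tame block containing it, and let $\cJ_e$ be the set of maximal chosen blocks. These blocks are disjoint and cover the hot classes. We claim that
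\begin{equation}\label{eq:blocks}
\sum_{J\in\cJ_e}|J|\le10\cW .
\end{equation}
A chosen block of size $L\ge2$ has a half that is not tame. If that half starts at $a'$, then $d_{a'}>2^{L/2}$. So $a'>L/2$, and the classes $a'-L/2,\dots,a'$ are all hot. Thus every chosen block, including those of size $1$, meets a maximal run of $n>L/2$ consecutive hot classes. It lies within that run extended by $2n$ classes on each side. Summing $5n$ over the runs proves~\eqref{eq:blocks}.

\emph{The algorithm.}
For each block $J=\{a,\dots,a+L-1\}$ in $\bigcup_e\cJ_e$, apply Lemma~\ref{lem:gates} with
\[
\ell=\max\{m,\lceil2^a/\delta\rceil\},\qquad R_0=2^{a-L},\qquad R_1=2^{a+L}.
\]
Then $\cF=\{P\in\cP:W_P\ge2^a\}$. Gates of different blocks are regarded as distinct. A request \emph{uses} a gate $G$ of $J$ if its class is in $J$ and its path is in $G$. Let $y_G$ be the sum of $\zeta_i$ over the requests that use $G$. The toll of $G$ is
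\[
\lambda_G=b_G(\exp(y_G)-1),\qquad b_G=\frac{2^a}{80L4^L}.
\]
When request $i$ arrives with margin $w_i>0$, raise $\zeta_i$ continuously from $0$ until
\begin{equation}\label{eq:stop}
\zeta_i=r_i,\qquad\text{or}\qquad 2\sum_{e\in P_i}z_e\ge w_i,\qquad\text{or}\qquad\sum_{G\text{ used by }i}\lambda_G\ge w_i .
\end{equation}
Then route $\zeta_i/\gamma$. The second condition ensures that Lemma~\ref{lem:energy} applies.

\emph{Comparison with the optimum.}
Let $U=\sum_iw_i\zeta_i$. By Lemma~\ref{lem:energy}, $\cE(\zeta)\le U$. A class belongs to one block of each size $L$. By Lemma~\ref{lem:gates}(a), the numbers $b_G$ of the gates used by request $i$ therefore sum to at most $\sum_{L=1,2,4,\dots}w_i/(2L)=w_i$. While $\zeta_i$ rises, the total toll grows at rate $\sum_{G\text{ used by }i}(\lambda_G+b_G)\le2w_i$. Hence $\sum_G\lambda_G\le2U$ at the end.

Let $x^*$ be an optimal flow. It sends at most one unit through each gate. At the end, every request still satisfies one of the conditions in~\eqref{eq:stop}, so
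\[
\OPT\le U+\sum_G\lambda_G+\sum_e\bigl(2z_ex^*(e)-x^*(e)^2\bigr)\le3U+\cE(\zeta)\le4U .
\]

\emph{The load on a link $e$.}
By Lemma~\ref{lem:energy}, margins below $1$ contribute at most $1$ to $z_e$, and class $j$ contributes at most $2d_j$. By~\eqref{eq:dyadic}, the classes that are not hot contribute at most $4\cW$ in total.

Now let $J\in\cJ_e$ start at $a$ and have size $L$. All its margins are below $R_1=2^{a+L}$. So every gate $G$ of $J$ has $\lambda_G\le2^{a+L}$, and $y_G\le\ln(1+80L8^L)\le7L$. Since $J$ is tame for $e$, Lemma~\ref{lem:gates}(b) applies. By Lemma~\ref{lem:energy}, the classes in $J$ place at most one unit on each of the two families. They therefore contribute at most $21L+2\le23L$ to $z_e$. With~\eqref{eq:blocks}, we obtain $z_e\le Z:=1+234\cW$.

Take $\gamma=Z+2$. By~\eqref{eq:cost}, $\ALG\ge U/\gamma-U/(2\gamma)\ge\OPT/(8\gamma)$.
\end{proof}

\begin{remark}
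The algorithms of Theorems~\ref{thm:source} and~\ref{thm:tree} read the value of each request. We do not claim that they can be implemented by link prices.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Impacts of Path Length and Topology}

\begin{corollary}\label{cor:examples}
Let all capacities equal $C$, let $\delta=C\bar p-1>0$, and let Assumption~\ref{as:low} hold.
\begin{enumerate}
\item[(a)] On a single link, $h(\delta)\le\alpha^*\le h(\delta)+4$.
\item[(b)] On a full binary tree of depth $M$, let $\cP$ be any set of paths with at most $M$ links that includes all root-to-leaf paths. Then $\alpha^*=\ln(1+\delta M)+O(1)$. This covers the \textsf{SR} and End at Leaf requests of~\cite{cao} for every $m$.
\item[(c)] On a line of length at least $M$ that admits all paths with lengths in $[m,M]$,
\[
\alpha^*=\Theta\bigl(1+\ln(1+\delta)+\min\{1,\delta\}\ln(M/m)\bigr).
\]
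\item[(d)] On an undirected tree made of $k\ge2$ legs of length $M$ joined at a center, admitting all paths of length $m=M$, we have $\alpha^*=\Theta(1+\ln(1+\delta\min\{k,M\}))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:ppm} and~\ref{thm:lower} give $h(K)\le\alpha^*\le h(\Delta)+4$. In (a), $K=\Delta=\delta$. In (b), $\Delta=\delta M$. A unit flow through a top link, split evenly down to the leaves, has energy $\sum_{j<M}2^{-j}<2$, so $K\ge\delta M/2$.

For (c), let $w\le\delta M$ and $\ell=\max\{m,\lceil w/\delta\rceil\}$. A single path shows that $R_e(w)\le\ell$. Conversely, we may shorten all paths to $\ell$ links while keeping $e$. They then lie within $2\ell-1$ links, so $R_e(w)\ge\ell/2$ by the Cauchy--Schwarz inequality. Thus $D_e(w)$ is $\Theta(w/m)$ for $w\le\delta m$, is $\Theta(\delta)$ for $\delta m<w\le\delta M$, and is $0$ beyond. Now apply Theorem~\ref{thm:tree}.

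In (d), $R_e(w)$ is constant on $(0,\delta M]$. Every admissible path contains the first $\lceil M/2\rceil$ links of some leg, so $R_e\ge\max\{1,M/(2k)\}$. For a link at the center, splitting evenly over the other legs gives $R_e\le1+(M-1)/(k-1)$. Apply Theorem~\ref{thm:tree} again.
\end{proof}

For one link, part (a) confirms the logarithmic growth in $\bar p$ that~\cite{cao} observed numerically. Parts (b) and (c) show that topology matters even for $m=1$. With $\delta=1/\ln M$, the line has a bounded ratio, while the binary tree has ratio $(1-o(1))\ln M$.

\begin{remark}\label{rem:source}
The boundary value problem in~\cite[Theorem~4]{cao} does not involve $M$, so the guarantee stated there cannot hold for all $M$. This does not depend on Assumption~\ref{as:low}. Take a uniform line of length $M$ with $m=1$, $\delta>0$ and any $\underline p\le\bar p$. At density $\bar p$, the path made of the first $\ell$ links has margin $\delta\ell$ and optimal welfare $\ell g^*(\delta)$. For the first link $e$, this gives $V_e(u)\ge g^*(\delta)\,|\{1\le\ell\le M:\delta\ell\le u\}|$, and so
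\[
\alpha^*\ge\frac{g^*(\delta)}\delta\sum_{\ell=1}^M\frac1\ell\ge\frac{\sqrt{C\bar p}-1}{\sqrt{C\bar p}+1}\,\ln M .
\]
The boundary condition in~\cite{cao} asks a link price only to reach $\bar p$, but a long path can afford much more than $\bar p$ on one of its links.
\end{remark}

The minimum path length has a much stronger effect when capacities decrease exponentially.

\begin{corollary}
Consider \textsf{SR} requests with lengths in $[m,M]$ on a full binary tree whose links at level $j=0,\dots,M-1$ have capacity $C/2^j$. Let $C\bar p\ge2^M$, and let Assumption~\ref{as:low} hold. Then $\alpha^*=\Lambda+O(1+\sqrt\Lambda)$, where $\Lambda=\ln(MC\bar p)-m\ln2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:source}, it suffices to show that $\cV=\Lambda+O(1)$. We use the identity
\begin{equation}\label{eq:int}
\int_0^\infty\min\{u^2/u_0,\ u,\ u_1\}\frac{du}{u^2}=2+\ln\frac{u_1}{u_0}\qquad(0<u_0\le u_1).
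\end{equation}
A flow of size $a$ through $e$ has energy at least $2^{m-1}a^2/(CC_e)$. To see this, consider the links of level $m-1$ below $e$, or $e$ itself if its level is at least $m-1$. Hence $V_e(u)/C_e\le\min\{u^2C/2^m,u,M\bar p\}$, and $\cV\le\Lambda+2$.

Conversely, send $C$ units through a top link $e$ and split them evenly down to depth $\ell\in[m,M]$. No utilization exceeds $1$, the energy is less than $2^\ell$, and the paths have $W_P\ge\ell\bar p/2$. Since $g^*(\lambda)\ge\lambda-2\sqrt\lambda$, inequality~\eqref{eq:test} gives
\[
\frac{V_e(u)}{Cu}\ge1-2\sqrt{\frac{2^\ell}{Cu}}\qquad(u\le\ell\bar p/2).
\]
Integrate against $du/u$ over $[2^{m-1}/C,\,M\bar p/2]$, using the least possible $\ell$ for each $u$. The first term gives $\Lambda$. The second gives $O(1)$ for $\ell=m$ and $O(2^{(\ell-M)/2})$ for each $\ell>m$, and these sum to $O(1)$.
\end{proof}

\subsection{Hard Instances Beyond Trees}

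Theorem~\ref{thm:tree} does not extend even to outerplanar networks. The same example shows that the exponential in Theorem~\ref{thm:lower} is necessary.

\begin{theorem}\label{thm:fan}
For every integer $k\ge1$ there is an undirected outerplanar network with unit capacities and value densities in $[1,2]$, admitting all paths of length $m=M=2^{k+2}$, for which
\[
\cV\le2+\ln k,\qquad S\le4k,\qquad \alpha^*\ge k/12 .
\]
\end{theorem}

\begin{proof}
Take a path with $2^k$ links, called the spine, and join each of its nodes to a hub. Attach $k$ legs of length $m$ to the hub. Every admissible path has $W_P=m$.

An admissible path contains the hub and has at most $2^k+1\le m/2$ links outside the legs. It meets at most two legs, so it contains the first $m/4$ links of one of them. Hence every unit flow has energy at least $m/(4k)$. This gives $S\le4k$ and $V_e(u)\le\min\{u^2k/m,u,m\}$. By~\eqref{eq:int}, $\cV\le2+\ln k$.

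For the lower bound we use the usual random halving of an interval. Let $I_0$ be the spine. In round $t=1,\dots,k$, split $I_{t-1}$ at its middle node. For each half, present a request of rate $1$ and margin $m$. Its path crosses that half toward the middle node, steps to the hub, and follows leg $t$ until it has $m$ links. Let $I_t$ be one of the two halves, chosen uniformly and independently of everything else.

The $k$ requests on the halves that were not chosen are link-disjoint. Hence $\OPT\ge km\,g^*(1)\ge km/6$. An online algorithm acts in round $t$ without knowing $I_t$, so in expectation half of its flow in that round crosses $I_t$. Every $I_t$ contains the single link $I_k$. An algorithm with finite ratio therefore routes expected total flow at most $2$, and its expected welfare is at most $2m$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We gave a lower bound for online path selection with queueing costs that can be evaluated on any network. For divisible requests, it has the correct leading constant on every single-source tree. When low values are possible, it has the correct order on the uniform-capacity trees of Theorem~\ref{thm:tree}, where path length and topology act through effective resistance. On outerplanar networks the optimal ratio can be exponentially larger. Two questions remain open: whether Theorem~\ref{thm:tree} holds in the form $\alpha^*=\Theta(1+\cV)$ for arbitrary capacities, and whether prices that depend only on each link's own utilization can attain its guarantee.

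\begin{thebibliography}{99}
\bibitem{cao} Y.~Cao, S.~Yu, X.~Tan, and D.~H.~K. Tsang, ``Competitive analysis of online path selection: Impacts of path length, topology, and system-level costs,'' arXiv:2407.05239, 2024.
\bibitem{blum} A.~Blum, A.~Gupta, Y.~Mansour, and A.~Sharma, ``Welfare and profit maximization with production costs,'' in \emph{Proc. FOCS}, 2011.
\bibitem{huang} Z.~Huang and A.~Kim, ``Welfare maximization with production costs: A primal dual approach,'' \emph{Games and Economic Behavior}, vol.~118, 2019. arXiv:1411.4384.
\bibitem{tan} X.~Tan, B.~Sun, A.~Leon-Garcia, Y.~Wu, and D.~H.~K. Tsang, ``Mechanism design for online resource allocation: A unified approach,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~4, 2020. arXiv:2004.09640.
\bibitem{sang} H.~Sang, B.~Sun, and X.~Tan, ``Beyond a single optimal design: A dynamical systems characterization of online allocation with convex costs,'' arXiv:2609.22651, 2026.
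\bibitem{aap} B.~Awerbuch, Y.~Azar, and S.~Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. FOCS}, 1993.
\bibitem{bn} N.~Buchbinder and J.~Naor, ``Online primal-dual algorithms for covering and packing,'' \emph{Mathematics of Operations Research}, vol.~34, 2009.
\bibitem{aglr} B.~Awerbuch, R.~Gawlick, T.~Leighton, and Y.~Rabani, ``On-line admission control and circuit routing for high performance computing and communication,'' in \emph{Proc. FOCS}, 1994.
\bibitem{sun} B.~Sun, L.~Yang, M.~Hajiesmaili, A.~Wierman, J.~C.~S. Lui, D.~Towsley, and D.~H.~K. Tsang, ``The online knapsack problem with departures,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~6, 2022. arXiv:2209.11934.
\bibitem{ekbatani} F.~Ekbatani, Y.~Feng, I.~Kash, and R.~Niazadeh, ``Online job assignment,'' arXiv:2506.06893, 2025.
\bibitem{elyaniv} R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin, ``Optimal search and one-way trading online algorithms,'' \emph{Algorithmica}, vol.~30, 2001.
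\bibitem{lin} Q.~Lin, H.~Yi, J.~Pang, M.~Chen, A.~Wierman, M.~Honig, and Y.~Xiao, ``Competitive online optimization under inventory constraints,'' in \emph{Proc. ACM SIGMETRICS}, 2019. arXiv:1901.09161.
\bibitem{gale} D.~Gale and T.~Politof, ``Substitutes and complements in network flow problems,'' \emph{Discrete Applied Mathematics}, vol.~3, 1981.
\bibitem{duffin} R.~J. Duffin, ``The extremal length of a network,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~5, 1962.
\bibitem{mazya} V.~Maz'ya, \emph{Sobolev Spaces}, 2nd~ed. Springer, 2011.
\end{thebibliography}

\end{document}
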